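\documentclass[a4paper,runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\isa}{\sqsubseteq}
\newcommand{\CKB}{\mathfrak{K}}
\newcommand{\IC}{\mathfrak{I}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\KB}{\mathrm{K}}
\newcommand{\ctx}{\mathsf{c}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\default}{\mathrm{D}}
\newcommand{\RL}{\mathcal{SROIQ}\text{-RL}}

\title{Entailment with Justifiable Exceptions in Ranked Contextual
Hierarchies (A Short Proof)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Entailment with Justifiable Exceptions (A Short Proof)}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Bozzato, Serafini and
Eiter, 2018~\cite[Theorem~1]{App}: for simple contextualized knowledge
repositories over $\RL$, with a ranked hierarchy and profile-based
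preference, entailment of an axiom at a context is $\Delta^p_2$-complete.
We show that a set of exceptions with least profile is automatically
justified, so that neither bound requires reasoning about justifications.
The new hardness proof also closes a gap in the original reduction.
\end{abstract}

\section{Simple CKR syntax and semantics}

We recall the setting of \cite{Main,App}; the definitions can also be found
in \cite{Multi} and, for clashing sets, in \cite{Lite}.
The \emph{left-side} concepts $C$ and \emph{right-side} concepts $D$ of
$\RL$ are
\begin{align*}
C &:= A \mid \{a\} \mid C\sqcap C \mid C\sqcup C \mid \exists R.C
      \mid \exists R.\top,\\
D &:= A \mid \top \mid \bot \mid \neg C \mid D\sqcap D \mid \exists R.\{a\}
      \mid \forall R.D \mid {\leqslant}0R.\top \mid {\leqslant}1R.\top,
\end{align*}
where $A$ is an atomic concept, $a$ a constant, and $R$ an atomic role or
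its inverse. \emph{Assertions} have the form $D(a)$, $R(a,b)$,
$\neg R(a,b)$, $a=b$ or $a\neq b$.

Table~\ref{tab:inst} lists the axioms. Symmetry, asymmetry and transitivity
are special cases of role inclusion and disjointness. An axiom $\alpha$
stands for a sentence $\forall\mathbf{x}.\phi_\alpha(\mathbf{x})$, and its
\emph{instance} $\alpha(\ee)$ is $\phi_\alpha(\ee)$. The last column writes
the negation of this instance as a set $V(\alpha,\ee)$ of assertions and
negated assertions; note that $C(e)$ is the negation of the assertion
$(\neg C)(e)$.

\begin{table}[ht]
\caption{Axioms and their negated instances. Here $\pi$ abbreviates
$R_1(e_0,e_1),\ldots,R_k(e_{k-1},e_k)$, and $G,H$ are both left-side and
right-side concepts.}
\label{tab:inst}
\centering\small
\begin{tabular}{l@{\;}|@{\;}l@{\;}|@{\;}l}
\hline\hline
Axiom $\alpha$ & Tuple $\ee$ & $V(\alpha,\ee)$\\
\hline
$C\isa\forall R_1\cdots\forall R_k.D$, $k\geq0$ & $e_0,\ldots,e_k$
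  & $C(e_0),\ \pi,\ \neg D(e_k)$\\
\quad if $D$ is ${\leqslant}1R.\top$ & $e_0,\ldots,e_k,f,g$
  & $C(e_0),\ \pi,\ R(e_k,f),\ R(e_k,g),\ f\neq g$\\
$G\equiv H$ & $e$ & $(G\sqcup H)(e),\ \neg(G\sqcap H)(e)$\\
$R_1\circ\cdots\circ R_k\isa S$, $k\geq1$ & $e_0,\ldots,e_k$
  & $\pi,\ \neg S(e_0,e_k)$\\
$\mathrm{Inv}(R,S)$ & $e,f$
  & as for $\exists R.\{f\}\equiv\exists S^-.\{f\}$ at $e$\\
$\mathrm{Dis}(R,S)$ & $e,f$ & $R(e,f),\ S(e,f)$\\
$\mathrm{Irr}(R)$ & $e$ & $R(e,e)$\\
assertion $\beta$ & empty & $\neg\beta$\\
\hline
\end{tabular}
\end{table}

A \emph{simple contextualized knowledge repository} (sCKR) $\CKB$ has a
finite set of contexts, strictly ordered by $\prec$. Each context $\ctx$
has a finite set $\KB_\ctx$ of \emph{strict} axioms $\alpha$ and
\emph{defeasible} axioms $\default(\alpha)$. Outside defeasible axioms, a
concept or role $X$ may be replaced by $\mathit{eval}(X,\ctx')$, which
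denotes the extension of $X$ at $\ctx'$. The \emph{level} of a context is
the length of a longest chain going up from it. The hierarchy is
\emph{ranked} if all maximal chains between a given context and a given
root have the same length.

An \emph{interpretation} $\IC$ gives each context a DL interpretation
$\I(\ctx)$. These agree on the constants and share an infinite domain
$\Delta$ of standard names, over which the tuples $\ee$ range. The proofs
below hold with or without the unique name assumption.

A \emph{clashing assumption}, or exception, at $\ctx$ is a pair
$\langle\alpha,\ee\rangle$ with $\default(\alpha)\in\KB_{\ctx'}$ for some
$\ctx'\succ\ctx$. Let $\chi$ give each context a set of exceptions. Then
$\langle\IC,\chi\rangle$ is a \emph{CAS-model} if, for every $\ctx$,
\begin{itemize}
\item[(i)] $\I(\ctx)$ satisfies the strict axioms of all
  $\ctx'\succeq\ctx$, and
\item[(ii)] $\I(\ctx)\models\alpha(\ee)$ whenever
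  $\default(\alpha)\in\KB_{\ctx'}$, $\ctx'\succ\ctx$ and
  $\langle\alpha,\ee\rangle\notin\chi(\ctx)$.
\end{itemize}
A \emph{clashing set} for $\langle\alpha,\ee\rangle$ is a satisfiable set
of assertions and negated assertions that contradicts $\alpha(\ee)$.
A CAS-model $\langle\IC,\chi\rangle$ is \emph{justified} if each
$\langle\alpha,\ee\rangle\in\chi(\ctx)$ has a clashing set that is true at
$\ctx$ in every CAS-model $\langle\IC',\chi\rangle$ interpreting the
constants as $\IC$ does.

The \emph{profile} of $\chi$ is $p(\chi)=(l_h,\ldots,l_0)$, where $h$ is
the greatest level. The entry $l_j\in\mathbb{N}\cup\{\infty\}$ counts, over
all contexts $\ctx$, the exceptions
$\langle\alpha,\ee\rangle\in\chi(\ctx)$ such that $\default(\alpha)$ occurs
above $\ctx$ at level $j$. Profiles are compared lexicographically. We call
$\IC$ a \emph{CKR-model} if some $\langle\IC,\chi\rangle$ is justified and
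has least profile among the justified CAS-models. Finally,
$\CKB\models\ctx\,{:}\,\alpha$ means that $\I(\ctx)\models\alpha$ in every
CKR-model.

\section{Reasoning and complexity: a short proof}

The argument in \cite{App} optimizes over justified CAS-models. Its upper
bound therefore needs the polynomial-time justification test of \cite{AIJ},
and its lower bound needs a description of the justified models of a
gadget. We remove both steps by eliminating justification first. The only
outside result used for Theorem~\ref{thm:main} is the hardness of the
problem we reduce from, which is the same problem as in \cite{App}.

Call $\IC$ \emph{admissible} if it satisfies (i). Let $\chi_\IC(\ctx)$
consist of the exceptions $\langle\alpha,\ee\rangle$ at $\ctx$ with
$\I(\ctx)\not\models\alpha(\ee)$, and put $p(\IC)=p(\chi_\IC)$. With
inclusion taken contextwise, the definition says that
\begin{equation}\label{eq:cas}
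\langle\IC,\chi\rangle\text{ is a CAS-model}\quad\text{iff}\quad
\IC\text{ is admissible and }\chi_\IC\subseteq\chi.
\end{equation}
For $U\subseteq\Delta$, let $\IC|_U$ result from $\IC$ by intersecting all
atomic concepts with $U$ and all atomic roles with $U\times U$. The domain
and the constants stay as they are.

\begin{lemma}\label{lem:restrict}
Let $U$ contain the elements denoted by the constants of $\CKB$. If an
instance $\alpha(\ee)$ of an axiom of $\CKB$ is false at $\ctx$ in
$\IC|_U$, then $\ee$ is a tuple over $U$ and $\alpha(\ee)$ is false at
$\ctx$ in $\IC$. Hence $p(\IC|_U)\leq p(\IC)$, and $\IC|_U$ is admissible
if $\IC$ is.
\end{lemma}

\begin{proof}
Write $\I$ and $\J$ for the components of $\IC$ and $\IC|_U$ at a context.
For concepts whose nominals denote elements of $U$, induction on the two
grammars, at all contexts simultaneously, gives
\[
C^\J\subseteq C^\I\cap U \qquad\text{and}\qquad D^\I\cap U\subseteq D^\J.
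\]
Indeed, restriction creates no role successors, keeps all atoms over $U$,
and the case $\neg C$ of the second inclusion follows from the first.
Suppose $\J\models V(\alpha,\ee)$. In each row of Table~\ref{tab:inst}, the
left-side concepts and positive role assertions put all components of $\ee$
in $U$. The two inclusions, and the agreement of $\I$ and $\J$ on atoms
over $U$, then give $\I\models V(\alpha,\ee)$.
\qed
\end{proof}

\begin{lemma}\label{lem:free}
The CKR-models of $\CKB$ are exactly the admissible interpretations $\IC$
for which $p(\IC)$ is least.
\end{lemma}

\begin{proof}
If no interpretation is admissible, there is no CKR-model. Otherwise let
$\IC$ be admissible with least profile $p^*$. All entries of $p^*$ are
finite, by Lemma~\ref{lem:restrict} with a finite $U$.

Take any CAS-model $\langle\IC',\chi_\IC\rangle$. By \eqref{eq:cas} we have
$\chi_{\IC'}\subseteq\chi_\IC$, and a proper inclusion would give
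$p(\IC')<p^*$. So $\chi_{\IC'}=\chi_\IC$, and
$\I'(\ctx)\models V(\alpha,\ee)$ for every
$\langle\alpha,\ee\rangle\in\chi_\IC(\ctx)$. The set $V(\alpha,\ee)$ is a
clashing set, since it holds in $\I(\ctx)$ and contradicts $\alpha(\ee)$.
Thus $\langle\IC,\chi_\IC\rangle$ is justified.

By \eqref{eq:cas}, every CAS-model $\langle\IC',\chi\rangle$ has
$p(\chi)\geq p(\IC')\geq p^*$. Hence $p^*$ is also the least profile of a
justified CAS-model. So $\IC$ is a CKR-model, and every CKR-model $\IC'$
has $p(\IC')=p^*$.
\qed
\end{proof}

\begin{theorem}\label{thm:main}
For ranked sCKRs $\CKB$ and axioms $\alpha$ over $\RL$, under profile-based
preference, the problem $\CKB\models\ctx\,{:}\,\alpha$ is
$\Delta^p_2$-complete.
\end{theorem}

\begin{proof}
\emph{Membership.}
Left-side concepts translate into existential formulas and right-side
concepts into universal ones. So the failure of $\alpha$ at $\ctx$ is an
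existential sentence of polynomial size, in a vocabulary with one copy of
each predicate per context. Let $m$ be its number of quantifiers plus the
number of constants in the input. Call an interpretation \emph{small} if it
has the form $\IC|_U$, where $|U|=m$ and $U$ contains the elements denoted
by these constants. By the two lemmas, every CKR-model restricts to a small
CKR-model. If the former falsifies $\alpha$ at $\ctx$, then so does the
latter, once we put the witnesses of the existential sentence in $U$.

Up to renaming, a small interpretation of the input symbols is a table of
polynomial size. Its false instances lie over $U$ by
Lemma~\ref{lem:restrict}, and we can count them in polynomial time. To do
so, evaluate all subconcepts on $U$ and enumerate the at most four
components of $\ee$ that are not inner nodes of $\pi$. The number of ways
to complete $\pi$ is an entry of the product of the adjacency matrices of
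$R_1,\ldots,R_k$. This decides admissibility and computes the profile.

Let $B$ be one more than the number of all possible exceptions over $U$, at
all contexts together. Read the profile of a small interpretation as a
number in base $B$. It has polynomially many bits, and the numerical order
is the lexicographic one. The question
\begin{quote}
is there a small admissible $\IC$ with $p(\IC)\leq t$\,?
\end{quote}
is in NP. Binary search on $t<B^{h+1}$ either finds $p^*$ or shows that
there is no CKR-model, in which case the entailment holds. One more NP
query asks for a small admissible $\IC$ with $p(\IC)\leq p^*$ that
falsifies $\alpha$ at $\ctx$. The entailment holds iff the answer is no.

\smallskip\noindent\emph{Hardness.}
Krentel \cite{Krentel} proved the following problem $\Delta^p_2$-complete:
given a Boolean formula $E(x_1,\ldots,x_n)$, decide whether it is
satisfiable and its lexicographically greatest satisfying assignment
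$\sigma^*$ has $\sigma^*(x_n)=1$. Replacing $E$ by
$E\lor\bigwedge_i\neg x_i$ preserves the answer, so we may assume that $E$
is satisfiable.

Let $C_{\neg E}$ be the left-side concept obtained from the negation normal
form of $\neg E$ by writing $T_i,F_i,\sqcap,\sqcup$ for
$x_i,\neg x_i,\land,\lor$. Take one constant $a$ and the chain
$\ctx_0\prec\ctx_1\prec\cdots\prec\ctx_{n+1}$, which is ranked. For
$i=1,\ldots,n$, put
\begin{itemize}
\item $C_{\neg E}\isa\bot$ and $T_i\sqcap F_i\isa\bot$ in $\KB_{\ctx_0}$;
\item $\default(T_i(a))$ and $\default(F_i(a))$ in $\KB_{\ctx_1}$;
\item $\default(\{a\}\isa T_i)$ in $\KB_{\ctx_{i+1}}$.
\end{itemize}
By Lemma~\ref{lem:free} we only have to minimize the profile over
admissible interpretations. At contexts other than $\ctx_0$, interpreting
all $T_i$ and $F_i$ as $\{a\}$ avoids all exceptions, independently of
$\I(\ctx_0)$. The profile is then
\[
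(0,\,r,\,b_1,\ldots,b_n),
\]
where $r$ counts the assertions $T_i(a),F_i(a)$ that are false at $\ctx_0$,
and $b_i$ is $1$ if $T_i(a)$ is false there and $0$ otherwise.

Disjointness gives $r\geq n$, with equality iff exactly one of
$T_i(a),F_i(a)$ holds for each $i$. In that case these assertions describe
an assignment $\sigma$, and $C_{\neg E}\isa\bot$ forces $\sigma\models E$.
Every satisfying assignment arises in this way, with all $T_i$ and $F_i$
contained in $\{a\}$. So the least profile has $r=n$. As
$b_i=1-\sigma(x_i)$, minimizing the remaining entries selects $\sigma^*$.
Therefore $\CKB\models\ctx_0\,{:}\,T_n(a)$ iff $\sigma^*(x_n)=1$.
\qed
\end{proof}

We remark that the level which forces a total assignment is missing from
the reduction sketched in \cite{App}, and that reduction fails without it.
In its notation, take
$E=(\neg x_1\lor\neg x_2\lor\neg x_2)\land(x_2\lor x_2\lor x_2)$.
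The asserted facts together with $T=A=\{x_1\}$ and $F=\emptyset$ at
$\ctx_0$, and empty extensions elsewhere, are admissible. They satisfy
$V_1\isa T$, the only defeasible axiom of highest priority. So every
CKR-model has $T(x_1)$ at $\ctx_0$, and hence $\neg T(x_2)$, although the
only assignment satisfying $E$ makes $x_2$ true. The reason is that the
exceptions to $V_2\isa T$ and $V_2\isa F$ can be justified at the same
time.

The search for the optimal profile with an NP oracle, and the encoding of
variable priorities by a chain of contexts, follow \cite{App}. Such
searches, and the use of counting to force a total assignment, are familiar
from lexicographic entailment and preferred repairs
\cite{Cayrol,Nebel,Repairs}. Ranking interpretations by their numbers of
violations is the cost-based semantics of Bienvenu, Bourgaux and Jean
\cite{Cost}. It is known that justified sets of exceptions are
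inclusion-minimal and concern named individuals \cite{AIJ}, and the related
idea of discarding unjustified exceptions occurs in the study of
satisfiability for $\mathit{DL\text{-}Lite}_{\mathcal R}$ \cite{Lite}. What
shortens the present proof is Lemma~\ref{lem:free}, by which the
profile-based semantics is itself a cost-based one.

\subsection{Conjunctive queries}

The same two lemmas give Theorems~2 and~3 of \cite{App}, which we prove in
this subsection and the next. We do not treat local preference or the
datalog translation. A \emph{Boolean conjunctive query} (CQ) is an
existentially closed conjunction of atoms $\ctx\,{:}\,A(t)$ and
$\ctx\,{:}\,R(t,t')$.

\begin{theorem}
For ranked sCKRs over $\RL$, under profile-based preference, entailment of
a Boolean CQ $\gamma$ is $\Pi^p_2$-complete in combined complexity.
\end{theorem}

\begin{proof}
Define small interpretations with $m$ the number of constants in the input.
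Restriction cannot make $\gamma$ true. By the two lemmas, $\gamma$ is
therefore entailed iff for every small admissible $\IC$ there is a match of
$\gamma$ in $\IC$ or a small admissible $\IC'$ with $p(\IC')<p(\IC)$. This
is a $\Pi^p_2$ condition.

For hardness we evaluate $\forall x_1\cdots\forall x_n\exists Y.E$ with $E$
in 3CNF, which is $\Pi^p_2$-complete \cite{Stockmeyer}. Let
$v_{j1},v_{j2},v_{j3}$ be the variables of the $j$-th clause. Take contexts
$\ctx_0\prec\ctx_1$ and constants $0$, $1$ and $z_t$ for $t\in\{0,1\}^3$.
Put
\begin{itemize}
\item $\default(T_i(0))$ and $\default(T_i(1))$ in $\KB_{\ctx_1}$, for all
  $i$;
\item $R(0,1)$ and $T_i\sqcap\exists R.T_i\isa\bot$ in $\KB_{\ctx_0}$, for
  all $i$;
\item $P_s(z_t,t_s)$ in $\KB_{\ctx_0}$ for all $t$ and $s=1,2,3$, and also
  $A_j(z_t)$ whenever the values $t$ satisfy the $j$-th clause.
\end{itemize}
Let $\gamma$ be the existential closure of the following, with all atoms at
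$\ctx_0$:
\[
\textstyle\bigwedge_i T_i(x_i)\ \land\ \bigwedge_j\bigl(A_j(w_j)\land
\bigwedge_s P_s(w_j,v_{js})\bigr).
\]
At least $n$ exceptions are needed. For each assignment $\sigma$ to the
$x_i$, this bound is attained by keeping the constants distinct and making
only the asserted facts and the $T_i(\sigma(x_i))$ true at $\ctx_0$. Every
CKR-model satisfies these facts for some $\sigma$, and $\gamma$ has a match
in these facts iff $\sigma$ extends to a model of $E$. So $\gamma$ is
entailed iff the quantified formula is true.
\qed
\end{proof}

\subsection{Data complexity}

Here the hierarchy and all axioms other than assertions are fixed.

\begin{theorem}
For ranked sCKRs over $\RL$, under profile-based preference, the problem
$\CKB\models\ctx\,{:}\,\alpha$ is $\Delta^p_2[O(\log n)]$-complete in data
complexity.
\end{theorem}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, $h$ is now constant and $B$ is
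polynomial. The binary search thus makes logarithmically many queries.

Deciding whether a vertex $v$ lies in every maximum independent set of a
graph is $\Delta^p_2[O(\log n)]$-hard \cite[Proposition~4]{Lopatenko}; that
paper applies this to cardinality-based repairs. Take $\ctx_0\prec\ctx_1$
and put
\begin{itemize}
\item $\default(A\isa T)$ in $\KB_{\ctx_1}$;
\item $T\sqcap\exists R.T\isa\bot$ in $\KB_{\ctx_0}$, together with $A(u)$
  for each vertex, $R(u,w)$ for each edge, and $u\neq w$ for distinct
  vertices.
\end{itemize}
In an admissible interpretation, the vertices in $T$ at $\ctx_0$ form an
independent set, and every other vertex is an exception. Each independent
set occurs with no further exceptions. By Lemma~\ref{lem:free}, the sets
occurring in CKR-models are exactly the maximum ones. Hence
$\CKB\models\ctx_0\,{:}\,T(v)$ iff $v$ lies in all of them.
\qed
\end{proof}

\end{document}
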